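\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\E{\mathcal{E}}
\def\I{\mathcal{I}}
\def\oa{\overline{a}}
\def\ua{\underline{a}}
\def\og{\overline{\gamma}}
\def\ug{\underline{\gamma}}
\def\Rem{\mathrm{Rem}}
\def\diag{\mathrm{diag}}

\title{A short proof of the minimax guarantees for topic models\\ with an unknown number of topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bing, Bunea and Wegkamp introduced an estimator, {\sc Top}, of the word-topic matrix of a topic model with anchor words. Their main theorem bounds the $\ell_1$ error of each estimated topic in finite samples, when the number of topics is unknown and may grow. We give a short, self-contained proof of this theorem, for the same estimator, tuning parameters and hypotheses.

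The proof rests on two observations. If the corpus is read one word at a time, the error of the empirical co-occurrence matrix is a single martingale plus its transpose. Moreover, the resulting entry-wise bound is dominated by one term, which the Cauchy--Schwarz inequality sums over any set of words.

We also derive the minimax lower bounds from one hypercube. Finally, we show that the original corollary on attaining these bounds can fail with the original regularization level, and we prove it with a smaller one.

\medskip\noindent
{\bf Keywords:} {\small Topic model, anchor words, minimax estimation, martingale, Bernstein's inequality, Assouad's method}
\end{abstract}

\section{Introduction}

\subsection{Background}
A topic model describes $n$ independent documents, each consisting of $N$ words from a dictionary of size $p$. The vector $X_i$ of word frequencies in document $i$ satisfies
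\begin{equation}\label{model}
NX_i\sim \text{Multinomial}_p(N,\Pi_i),\qquad \Pi=(\Pi_1,\ldots,\Pi_n)=AW,
\end{equation}
where the columns of $A\in\RR^{p\times K}$ and $W\in\RR^{K\times n}$ are probability vectors. The word-topic matrix $A$ is to be estimated, and neither $W$ nor the number of topics $K$ is known.

Arora, Ge and Moitra \cite{AGM} recovered $A$ from word co-occurrences, for known $K$, under the separability condition of Donoho and Stodden \cite{DS}. Ke and M.~Wang \cite{KW} found the minimax rate for known and fixed $K$. Bing, Bunea and Wegkamp \cite{BBW} then treated unknown and growing $K$. Their main result, Theorem 7, is an error bound for their estimator {\sc Top}. It is accompanied by a lower bound, Theorem 6, and by conditions under which the two should match, Corollary 8. (All references to \cite{BBW} are to the arXiv version.) The purpose of this paper is to prove these results more simply.

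\subsection{Outline and contributions}
Section \ref{sec_prelim} lists the assumptions, Section \ref{sec_anchor} treats the anchor words, and Section \ref{sec_A} treats $A$. The proofs are in the appendices. They use no result of \cite{BBW}, and Bernstein's inequality is their only concentration tool.

\paragraph{Control of the noise.}
In \cite{BBW}, the error of the co-occurrence matrix is split into linear, diagonal and quadratic parts, each with its own lemma. We do not split it. Identity (\ref{key}) writes the whole error as $Z+Z^T$, where $Z$ is a sum of centered word indicators with predictable weights.

\paragraph{Estimation of $A$.}
The anchor word algorithm accepts a word exactly when that word is listed by every word that it lists. Stated this way, its correctness takes one paragraph (Proposition \ref{prop_anchor}). All the sums of entry-wise errors needed afterwards are instances of one inequality (Proposition \ref{prop_sum}). The main theorem, Theorem \ref{thm_main} below, then follows from the perturbation argument of \cite{BBW}, which we reproduce.

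We know of no other proof of this theorem. The sequel \cite{BBW2} studies a different estimator and imports the preliminary lemmas of \cite{BBW}, while \cite{BBSW} quotes the final rate. Other estimators are analyzed in \cite{KW,KW2,TLD,WZC}, the first three for fixed $K$. The closest precedent for our probabilistic argument is in \cite{KW}, where the martingale Bernstein inequality is applied to the quadratic part of the noise; \cite{KW2} handles that part by decoupling. The Doob martingale of a $U$-statistic and Assouad's method \cite{Assouad} are classical. Section \ref{sec_compare} compares our proof with the original one step by step.

\paragraph{Summary of new contributions.}
We give
\begin{enumerate}[noitemsep]
\item[(a)] a short proof of \cite[Theorem 7]{BBW}, including the recovery of $K$ and of the anchor words;
\item[(b)] a short proof of the lower bounds, for arbitrary $W$ and arbitrary numbers of anchor words;
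\item[(c)] a counterexample to \cite[Corollary 8]{BBW} with its prescribed regularization level, and a proof of the rates claimed there when that level is lowered.
\end{enumerate}

\subsection{Notation}
We write $[d]=\{1,\ldots,d\}$, $e_k$ for a canonical basis vector, and $\mathbf 1$ for a vector of ones. For a matrix $Q$, the submatrix with rows in $S$ is $Q_S$, the submatrix with rows in $S$ and columns in $T$ is $Q_{ST}$, and the $k$th column is $Q_{\cdot k}$. The only matrix norm we need is
\[
\|Q\|:=\max_k\|Q_{\cdot k}\|_1,
\]
the operator norm on $\ell_1$. For symmetric $Q$ it equals the norm $\|Q\|_{\infty,1}$ of \cite{BBW}. The two losses are
\[
L_1(\wh A,A)=\min_P\sum_{k=1}^K\|(\wh A-AP)_{\cdot k}\|_1,\qquad L_{1,\infty}(\wh A,A)=\min_P\|\wh A-AP\|,
\]
where $P$ ranges over the permutation matrices. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Finally,
\[
M=n\vee N\vee p,\qquad \beta={\log M\over N},\qquad \tau={\log M\over nN}.
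\]

\section{Preliminaries}\label{sec_prelim}

\subsection{Population quantities}
For a word $j$ and a topic $k$, let
\[
\pi_j={1\over n}\sum_{i=1}^n\Pi_{ji},\qquad m_j=\max_{i}\Pi_{ji},\qquad a_j=\max_kA_{jk},\qquad \gamma_k={K\over n}\sum_{i=1}^nW_{ki}.
\]
Let $I_k$ be the set of \emph{anchor words} of topic $k$, that is, of those $j$ for which $A_{jk}$ is the only nonzero entry in row $j$. Put $\I=\{I_1,\ldots,I_K\}$, $I=\bigcup_kI_k$ and $J=[p]\setminus I$. The definitions give
\begin{equation}\label{basic}
m_j\le a_j,\qquad m_j\le n\pi_j,\qquad \pi_i=a_i\gamma_k/K\quad\text{for }i\in I_k.
\end{equation}
The topic and word co-occurrence matrices are $C=n^{-1}WW^T$ and $\Theta=n^{-1}\Pi\Pi^T=ACA^T$. As in \cite{BBW}, we normalize by setting
\[
R_{j\ell}={\Theta_{j\ell}\over\pi_j\pi_\ell},\qquad \wt C_{kl}={K^2C_{kl}\over\gamma_k\gamma_l},\qquad \wt A_{jk}={A_{jk}\gamma_k\over K\pi_j},\qquad \nu=\min_{k\ne l}\bigl(\wt C_{kk}-\wt C_{kl}\bigr).
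\]
Then $R=\wt A\wt C\wt A^T$. Each row of $\wt A$ is a probability vector, and the rows indexed by $I_k$ equal $e_k^T$. We take $K\ge2$ throughout, so that $\nu$ is defined.

\subsection{Main assumptions}
The hypotheses and the tuning parameters of \cite{BBW} involve two symmetric arrays, $\eta$ and $\delta$, defined in their Proposition 16. To write them in our notation, set $s_j=\sqrt{\tau/\pi_j}$,
\[
\eta^{(1)}_{j\ell}=(\sqrt{m_j}+\sqrt{m_\ell})\sqrt{\tau\Theta_{j\ell}},\qquad
\eta^{(2)}_{j\ell}=\tau(m_j+m_\ell),\qquad
\eta^{(3)}_{j\ell}=\beta\sqrt{\tau(\pi_j+\pi_\ell)},
\]
and $\kappa=\sqrt{6/n}$, $\kappa'=2(1+\kappa)/(1-\kappa-\kappa^2)^2$. Then
\begin{align}
\eta_{j\ell}&=3\sqrt6\,\eta^{(1)}_{j\ell}+2\eta^{(2)}_{j\ell}+31(1+\kappa)\sqrt{\log M}\,\eta^{(3)}_{j\ell}+4M^{-3},\label{def_eta}\\
\delta_{j\ell}&=(1+\kappa\kappa'){\eta_{j\ell}\over\pi_j\pi_\ell}+\kappa'R_{j\ell}(s_j+s_\ell),\qquad \delta=\max_{j,\ell}\delta_{j\ell}.\label{def_delta}
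\end{align}
The following four assumptions are the hypotheses of \cite[Theorem 7]{BBW}.

\begin{ass}\label{ass_anchor}
None of the sets $I_1,\ldots,I_K$ is empty.
\end{ass}
\begin{ass}\label{ass_rank}
The $K$ rows of $W$ are linearly independent.
\end{ass}
\begin{ass}\label{ass_signal}
Every word $j$ satisfies $\pi_j\ge2\beta/3$ and $m_j\ge9\beta\log M$.
\end{ass}
\begin{ass}\label{ass_gap}
For every $k\in[K]$ and $j\notin I_k$, we have $\nu(1-\wt A_{jk})>4\delta$.
\end{ass}

Assumption \ref{ass_gap} combines two conditions of \cite{BBW}. For $j\in I\setminus I_k$ it reads $\nu>4\delta$. For $j\in J$ it says that there are no quasi-anchor words, which is written $J_1=\varnothing$ there.

\section{Estimation of the anchor words and of the number of topics}\label{sec_anchor}
The empirical versions of $\pi$, $\Theta$ and $R$ are
\[
\wh\pi={1\over n}\sum_{i=1}^nX_i,\qquad
\wh\Theta={1\over n}\sum_{i=1}^n{NX_iX_i^T-\diag(X_i)\over N-1},\qquad
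\wh R_{j\ell}={\wh\Theta_{j\ell}\over\wh\pi_j\wh\pi_\ell}.
\]
Write $\Delta=\wh\Theta-\Theta$ and $u_j=\wh\pi_j/\pi_j$. The first proposition contains all the probability needed for the main theorem. The second shows how to add up its bounds.

\begin{prop}\label{prop_noise}
Let $n\ge2$ and let Assumption \ref{ass_signal} hold. There is an event $\E$ of probability at least $1-5M^{-1}$ on which, for all $j,\ell\in[p]$,
\[
|\Delta_{j\ell}|\le\eta_{j\ell},\qquad |u_j-1|\le2.1\,s_j\le0.3,\qquad |\wh R_{j\ell}-R_{j\ell}|\le\delta_{j\ell}.
\]
\end{prop}

\begin{prop}\label{prop_sum}
Under Assumption \ref{ass_signal}, for all $j,\ell\in[p]$ and $S\subseteq[p]$,
\begin{align}
\eta_{j\ell}^2&\lesssim\tau(m_j+m_\ell)(\Theta_{j\ell}+\pi_j\pi_\ell),\label{one_term}\\
\Bigl(\sum_{j\in S}\eta_{j\ell}\Bigr)^2&\lesssim\tau\,\pi_\ell\,\|A_S\|\sum_{j\in S}(a_j+a_\ell).\label{sum}
\end{align}
\end{prop}

We now describe Algorithm 2 of \cite{BBW}. Each word $i$ selects a maximizer $i^*$ of row $i$ of $\wh R$, and lists the near-maximizers
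\[
\wh S_i=\bigl\{j\in[p]:\ \wh R_{ii^*}-\wh R_{ij}\le\delta_{ii^*}+\delta_{ij}\bigr\}.
\]
The word $i$ is accepted if $|\wh R_{ij}-\wh R_{jj^*}|\le\delta_{ij}+\delta_{jj^*}$ for all $j\in\wh S_i$. Because $\wh R$ and $(\delta_{j\ell})$ are symmetric,
\begin{equation}\label{mutual}
i\text{ is accepted}\iff i\in\wh S_j\ \text{ for all }j\in\wh S_i.
\end{equation}
The lists of the accepted words are then processed in turn. If a list meets a stored group, that group is replaced by their intersection. Otherwise the list is stored as a new group. The output $\wh\I$ is the final collection of groups, and $\wh K$ is their number.

\begin{prop}\label{prop_anchor}
Under Assumptions \ref{ass_anchor}--\ref{ass_gap}, we have $\wh K=K$ and $\wh\I=\I$ on $\E$.
\end{prop}

\begin{remark}
The algorithm in \cite{BBW} allows margins $C_1\delta_{j\ell}$, and the analysis there is carried out with $C_1=1$, as it is here. Any $C_1\ge1$ is covered by the same proof once it is absorbed into $\delta$.
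\end{remark}

\section{Estimation of the word-topic matrix}\label{sec_A}

\subsection{Minimax lower bounds}
Fix a matrix $W$ with no zero row, and a partition of $[p]$ into nonempty sets $I_1,\ldots,I_K$ and a possibly empty set $J$. Let $\mathcal A$ be the class of word-topic matrices whose anchor sets are $I_1,\ldots,I_K$, and let $\PP_A$ be the law of the data under (\ref{model}).

\begin{thm}\label{thm_lb}
Let $\theta_k=1\wedge\sqrt{K(|I_k|+|J|-1)/(\gamma_knN)}$. Every estimator $\wh A$ satisfies
\[
\sup_{A\in\mathcal A}\PP_A\Bigl\{L_1(\wh A,A)\ge{1\over64}\sum_{k=1}^K\theta_k\Bigr\}\ge{1\over7},\qquad
\sup_{A\in\mathcal A}\PP_A\Bigl\{L_{1,\infty}(\wh A,A)\ge{1\over64}\max_k\theta_k\Bigr\}\ge{1\over7}.
\]
\end{thm}

\begin{remark}
To obtain \cite[Theorem 6]{BBW}, note that the matrix $W$ used there has $\gamma_k\le2$, and take anchor sets whose sizes differ by at most one. If $|I_k|+|J|\ge2$ for all $k$, then $K(|I_k|+|J|-1)\ge(|I|+K|J|)/4$. Hence, when $|I|+K|J|\lesssim nN$, the two lower bounds are at least of order
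\begin{equation}\label{rates}
K\sqrt{|I|+K|J|\over nN}\qquad\text{and}\qquad\sqrt{K(\max_k|I_k|+|J|)\over nN}.
\end{equation}
The condition $|I_k|+|J|\ge2$ is tacit in the construction of \cite{BBW}. Some such condition is needed: if $p=K$, then $A$ is a permutation matrix and there is nothing to estimate.
\end{remark}

\subsection{The estimation procedure for $A$}
The second stage of {\sc Top} draws one representative $i_k$ at random from each group $\wh I_k$. Let $L=\{i_1,\ldots,i_{\wh K}\}$, and let $\wh J$ be the set of words in no group. Given $\lambda\ge0$, it computes
\begin{equation}\label{program}
\wh\omega_k\in\arg\min\bigl\{\|\omega\|_1:\ \|\wh\Theta_{LL}\,\omega-e_k\|_1\le\lambda\|\omega\|_1\bigr\}
\end{equation}
for each $k$, and sets
\[
\wh B_{jk}=\begin{cases}
\wh\pi_j/\wh\pi_{i_k},&j\in\wh I_k,\\
(\wh\Theta_{jL}\,\wh\omega_k)_+,&j\in\wh J,\\
0,&\text{otherwise},
\end{cases}
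\qquad\qquad \wh A_{\cdot k}={\wh B_{\cdot k}\over\|\wh B_{\cdot k}\|_1}.
\]
The regularization level prescribed in \cite{BBW} is
\[
\lambda_*=C_0\max_{\ell\in L}\sum_{j\in L}\eta_{j\ell},
\]
with an absolute constant $C_0\ge1$. As in their theorem, $\lambda_*$ and the margins $\delta_{j\ell}$ are built from population quantities.

\subsection{Upper bounds on the estimation error of $\wh A$}
Let $\oa$ and $\ua$ be the largest and smallest of the $a_i$ with $i\in I$. Let $\og$ and $\ug$ be the largest and smallest of the $\gamma_k$, and put $\rho=\sum_{j\in J}a_j/\oa$.

\begin{thm}[{\cite[Theorem 7]{BBW}}]\label{thm_main}
Let Assumptions \ref{ass_anchor}--\ref{ass_gap} hold and take $\lambda=\lambda_*$. With probability at least $1-5M^{-1}$, we have $\wh K=K$ and, after one relabeling of the topics,
\[
\|\wh A_{\cdot k}-A_{\cdot k}\|_1\lesssim\Rem(I,k)+\Rem(J,k)\qquad\text{for all }k\in[K],
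\]
where
\begin{align*}
\Rem(I,k)&=\sqrt{K\log M\over nN}\,\sum_{i\in I_k}{a_i\over\sqrt{\ua\,\ug}},\\
\Rem(J,k)&=\sqrt{K\log M\over nN}\cdot{\og^{1/2}\|C^{-1}\|\over K}\cdot{\oa\over\ua}\left(\sqrt{|J|+\rho}+{\oa\over\ua}\sqrt{K\rho}\right).
\end{align*}
In particular, $L_1(\wh A,A)\lesssim\sum_k\{\Rem(I,k)+\Rem(J,k)\}$.
\end{thm}

The substitution $a_j=\alpha_j/p$ turns these expressions into those of \cite{BBW}, where the probability is $1-8M^{-1}$. The bound holds on $\E$ for all choices of representatives at once, so it also covers averages of $\wh A$ over several draws.

The term $\sqrt{K\rho}$ can make this bound larger than (\ref{rates}) by a factor $\sqrt K$, apart from the logarithm. The factor disappears if one regularizes less.

\begin{cor}[Attaining the optimal rate]\label{cor_opt}
In addition to Assumptions \ref{ass_anchor}--\ref{ass_gap}, suppose that
\begin{enumerate}[noitemsep]
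\item[(i)] $\oa\asymp\ua$ and $\rho\lesssim|J|$;
\item[(ii)] $\og\asymp\ug$ and $\sum_{l\ne k}C_{kl}\le C_{kk}/2$ for all $k$.
\end{enumerate}
There is a constant $n_0$, depending only on the constants in (i) and (ii), with the following property. Take any $\lambda\in[0,\lambda_*/\sqrt K]$ if $n\ge n_0$, and $\lambda=\lambda_*$ otherwise. Then, with probability at least $1-8M^{-1}$,
\[
L_1(\wh A,A)\lesssim K\sqrt{(|I|+K|J|)\log M\over nN},\qquad
L_{1,\infty}(\wh A,A)\lesssim\sqrt{K(\max_k|I_k|+|J|)\log M\over nN}.
\]
\end{cor}

The choice $\lambda=0$ amounts to inverting $\wh\Theta_{LL}$, in the spirit of \cite{AGM}. Corollary 8 of \cite{BBW} assumes $\sum_{l\ne k}\sqrt{C_{kl}}=o(\sqrt{C_{kk}})$, which is stronger than the second part of (ii), and asserts these rates for $\lambda=\lambda_*$. That assertion is false in general, as the next example shows.

\begin{example}\label{ex}
Let $n=K\to\infty$, $p=K+1$ and $N=\lceil2K\log K\rceil$. Let $W$ be the identity matrix and $A_{\cdot k}=(e_k+e_p)/2$. Then $\beta\sim1/(2K)$, $m_j=1/2$ and $\pi_j\ge1/(2K)$, so Assumption \ref{ass_signal} holds for large $K$. We have $\nu=K$, $R_{j\ell}\le K$ and $\wt A_{pk}=1/K$, and (\ref{one_term}) gives $\delta=O(\sqrt K)$. Thus Assumption \ref{ass_gap} holds as well. Since $C$ is a multiple of the identity and $\rho=|J|=1$, all hypotheses of \cite[Corollary 8]{BBW} are met.

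On $\E$ we have $L=[K]$. No document contains two different anchor words, so $\wh\Theta_{LL}$ is diagonal, and $e_k/(\wh\Theta_{kk}+\lambda_*)$ is feasible in (\ref{program}) with $\lambda=\lambda_*$. Hence $\|\wh\omega_k\|_1\le1/\lambda_*$. The second term of (\ref{def_eta}) gives $\lambda_*\ge2K\tau\sim1/K$. For $\ell\in L$,
\[
\wh\Theta_{p\ell}={NX_{\ell\ell}(1-X_{\ell\ell})\over K(N-1)}\le{1+o(1)\over4K}.
\]
Therefore $\wh B_{pk}\le1/4+o(1)$ and $\wh A_{kk}\ge4/5-o(1)$, although no entry of $A$ exceeds $1/2$. So $L_{1,\infty}(\wh A,A)$ stays away from zero, whereas the asserted bound is of order $K^{-1/2}$. The bound of Theorem \ref{thm_main} is of order one here, and so is sharp. The step of \cite{BBW} that fails is the last assertion of their Lemma 21, which treats this second term as negligible.
\end{example}

\subsubsection{Comparison with the existing proof}\label{sec_compare}
\begin{enumerate}
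\item[(1)] \emph{Concentration.} In \cite[Lemmas 13--15 and Proposition 16]{BBW}, the three parts of $\Delta$ are bounded separately and then recombined. The quadratic part requires truncating the noise, correcting the resulting bias and applying Hoeffding's inequality. Here there is one martingale, and we truncate its predictable weights, which creates no bias.
\item[(2)] \emph{Anchor words.} The four inequalities and three claims in \cite[Lemma 19 and Theorem 4]{BBW} are replaced by (\ref{mutual}) and the identity $\wh S_i=I_k$ for $i\in I_k$. Their Theorem 4 also covers quasi-anchor words. The main theorem excludes these, and we do not treat them.
\item[(3)] \emph{Summation.} In \cite[Lemma 21]{BBW}, three terms are summed over $L$ and again over $J$, and a dominant term must be identified each time. By comparing the terms in (\ref{one_term}) before summing, we obtain both bounds from (\ref{sum}).
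\item[(4)] \emph{Lower bounds.} Our hypercube places the leftover mass of each topic on one anchor word. This removes the parity cases and settles the minimization over labels. No Varshamov--Gilbert packing is needed, and convexity of the Kullback--Leibler divergence removes the need to make $W$ strictly positive.
\end{enumerate}
The passage from $\wh\Theta$ to $\wh R$ and the perturbation argument for (\ref{program}) follow \cite{BBW}.

\appendix
\section*{Supplement}

\section{Bounds on the stochastic errors}
We use Bernstein's inequality for martingales in the following standard form. It follows from \cite[Theorem 1.6]{Freedman} by the inversion in \cite[Section 2.4]{BLM}.

\begin{lemma}[Bernstein's inequality]\label{lem_bern}
Let $(D_t)$ be a finite martingale difference sequence for a filtration $(\mathcal F_t)$. Suppose that $|D_t|\le b$ and $\sum_t\EE[D_t^2\mid\mathcal F_{t-1}]\le v$ almost surely, for constants $b$ and $v$. Then, for all $x>0$,
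\[
\PP\Bigl\{\sum_tD_t>\sqrt{2vx}+bx/3\Bigr\}\le e^{-x}.
\]
\end{lemma}

Since $m_j\le1$, Assumption \ref{ass_signal} gives $M\ge N\ge9\log^2M$. As $M\ge2$, this forces $\log M>5.5$. By (\ref{basic}) and Assumption \ref{ass_signal}, we have $s_j^2\le\beta/m_j\le1/(9\log M)$ and $s_j^2\le3/(2n)$. Thus
\begin{equation}\label{small}
N\ge9,\qquad s_j\le1/7,\qquad s_j\le\kappa/2.
\end{equation}

\begin{lemma}\label{lem_mart}
Under Assumption \ref{ass_signal}, with probability at least $1-3M^{-1}$,
\[
|\Delta_{j\ell}|\le\tfrac32\sqrt6\,\eta^{(1)}_{j\ell}+\tfrac32\eta^{(2)}_{j\ell}+23\,\eta^{(3)}_{j\ell}\le\eta_{j\ell}\qquad\text{for all }j,\ell\in[p].
\]
\end{lemma}

\begin{proof}
Write $NX_i=\sum_{t=1}^N\xi_{it}$, where the $\xi_{it}\in\{e_1,\ldots,e_p\}$ are independent and $\EE\xi_{it}=\Pi_i$. Then
\[
\wh\Theta={1\over nN(N-1)}\sum_{i=1}^n\sum_{r\ne t}\xi_{it}\xi_{ir}^T.
\]
Substitute $\xi_{it}=\Pi_i+\zeta_{it}$, and assign each product of two $\zeta$'s to the later of its two indices. This gives
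\begin{equation}\label{key}
\Delta=Z+Z^T,\qquad Z={1\over nN}\sum_{i=1}^n\sum_{t=1}^N\zeta_{it}H_{it}^T,\qquad H_{it}=\Pi_i+{1\over N-1}\sum_{r<t}\zeta_{ir}.
\end{equation}
Order the pairs $(i,t)$ lexicographically. The weights $H_{it}$ are then predictable. They are nonnegative, because $\zeta_{ir}\ge-\Pi_i$ coordinate-wise. We denote the $\ell$th coordinate of $H_{it}$ by $H_{it}(\ell)$, and likewise for $\zeta_{it}$. Note that $|\zeta_{it}(\ell)|\le1$ and $\EE\zeta_{it}(\ell)^2\le\Pi_{\ell i}$.

\emph{The weights.} By Lemma \ref{lem_bern} with $x=4\log M$, outside an event of probability $M^{-4}$,
\[
\sum_{r<t}\zeta_{ir}(\ell)\le\sqrt{8(N-1)\Pi_{\ell i}\log M}+\tfrac43\log M\le\tfrac12(N-1)\Pi_{\ell i}+\tfrac{16}3\log M.
\]
There are at most $M^3$ triples $(i,t,\ell)$, and $N\ge9$. So with probability at least $1-M^{-1}$,
\begin{equation}\label{weights}
H_{it}(\ell)\le h_{\ell i}:=\tfrac32\Pi_{\ell i}+6\beta\qquad\text{for all }i,t,\ell.
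\end{equation}

\emph{The martingale.} Define $Z'_{j\ell}$ as $Z_{j\ell}$, with $H_{it}(\ell)\wedge h_{\ell i}$ in place of $H_{it}(\ell)$. It is still a sum of martingale differences, and Lemma \ref{lem_bern} applies to $\pm Z'_{j\ell}$ with $b=\max_ih_{\ell i}/(nN)$ and $v=\sum_i\Pi_{ji}h_{\ell i}^2/(n^2N)$. Take $x=3\log M$. With probability at least $1-2M^{-1}$, for all $j$ and $\ell$,
\begin{align*}
|Z'_{j\ell}|&\le\sqrt{6\tau}\,\Bigl({1\over n}\sum_{i=1}^n\Pi_{ji}h_{\ell i}^2\Bigr)^{1/2}+\tau\max_ih_{\ell i}\\
&\le\sqrt{6\tau}\,\Bigl(\tfrac32\sqrt{m_\ell\Theta_{j\ell}}+6\beta\sqrt{\pi_j}\Bigr)+\tfrac32\tau m_\ell+6\beta\tau
\ \le\ \tfrac32\sqrt{6\tau m_\ell\Theta_{j\ell}}+\tfrac32\tau m_\ell+16\beta\sqrt{\tau\pi_j}.
\end{align*}
The second step is Minkowski's inequality, and the third uses $\tau=s_j\sqrt{\tau\pi_j}$ and (\ref{small}). When (\ref{weights}) holds, $Z'=Z$. Adding the bounds for $Z_{j\ell}$ and $Z_{\ell j}$ proves the lemma, since $16\sqrt2<23$.
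\end{proof}

\section{Proofs of Section \ref{sec_anchor}}

\begin{proof}[Proof of Proposition \ref{prop_noise}]
Apply Lemma \ref{lem_bern} with $x=2\log M$ to $\pm(\wh\pi_j-\pi_j)=\pm(nN)^{-1}\sum_{i,t}\zeta_{it}(j)$. With probability at least $1-2M^{-1}$,
\begin{equation}\label{freq}
|u_j-1|\le2s_j(1+s_j/3)\qquad\text{for all }j.
\end{equation}
Let $\E$ be the event on which (\ref{freq}) and the conclusion of Lemma \ref{lem_mart} hold. In view of (\ref{small}), only the bound on $\wh R$ remains to be shown. With $q=1/(u_ju_\ell)$,
\begin{equation}\label{ratio}
\pi_j\pi_\ell|\wh R_{j\ell}-R_{j\ell}|\le q|\Delta_{j\ell}|+|q-1|\Theta_{j\ell},\qquad
|q-1|\le{|u_j-1|\over u_ju_\ell}+{|u_\ell-1|\over u_\ell}.
\end{equation}
Put $y=\kappa+\kappa^2$. If $n\ge16$, then $|u_j-1|\le2(1+\kappa)s_j\le y<1$. Hence $|q-1|\le\kappa'(s_j+s_\ell)\le\kappa\kappa'$, and (\ref{ratio}) gives $|\wh R_{j\ell}-R_{j\ell}|\le\delta_{j\ell}$.

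If $2\le n\le15$, then $1<y\le3+\sqrt3$, so $\kappa\kappa'=2y/(y-1)^2\ge2/3$. From $|u_j-1|\le2.1s_j\le0.3$ we get $q\le2.05$ and $|q-1|\le4.3(s_j+s_\ell)$. Also, $\Theta_{j\ell}\le m_\ell\pi_j\wedge m_j\pi_\ell$ implies $\Theta_{j\ell}(s_j+s_\ell)\le\eta^{(1)}_{j\ell}$. By Lemma \ref{lem_mart}, the first bound in (\ref{ratio}) is at most $12\eta^{(1)}_{j\ell}+3.1\eta^{(2)}_{j\ell}+48\eta^{(3)}_{j\ell}\le\frac53\eta_{j\ell}\le\pi_j\pi_\ell\delta_{j\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sum}]
By (\ref{basic}) and Assumption \ref{ass_signal},
\[
\tau(m_j+m_\ell)\le\beta(\pi_j+\pi_\ell)\le3\pi_j\pi_\ell,\qquad\beta\log M\le m_j.
\]
So the squares of $\eta^{(2)}_{j\ell}$ and $\sqrt{\log M}\,\eta^{(3)}_{j\ell}$ are both at most $3\tau(m_j+m_\ell)\pi_j\pi_\ell$. Moreover, $M^{-3}\le\beta\sqrt{\tau\beta}\le\eta^{(3)}_{j\ell}$, and the square of $\eta^{(1)}_{j\ell}$ is at most $2\tau(m_j+m_\ell)\Theta_{j\ell}$. This proves (\ref{one_term}).

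For every document $i$ we have $\sum_{j\in S}\Pi_{ji}\le\|A_S\|$. Hence $\sum_{j\in S}(\Theta_{j\ell}+\pi_j\pi_\ell)\le2\pi_\ell\|A_S\|$. Now (\ref{sum}) follows from (\ref{one_term}), the Cauchy--Schwarz inequality and $m_j\le a_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_anchor}]
Let $T_i=\max_jR_{ij}$. On $\E$,
\[
\{j:R_{ij}=T_i\}\subseteq\wh S_i\subseteq\{j:R_{ij}\ge T_i-4\delta\}.
\]
The first inclusion holds because $\wh R_{ii^*}-\wh R_{ij}\le T_i-R_{ij}+\delta_{ii^*}+\delta_{ij}$. The second holds because $j\in\wh S_i$ implies $R_{ij}\ge\wh R_{ii^*}-3\delta\ge T_i-4\delta$.

Let $i\in I_k$. Then $R_{ij}=\sum_l\wt A_{jl}\wt C_{kl}$ equals $\wt C_{kk}$ for $j\in I_k$, and is at most $\wt C_{kk}-\nu(1-\wt A_{jk})<\wt C_{kk}-4\delta$ for $j\notin I_k$. Thus $\wh S_i=I_k$ for all $i\in I_k$, and by (\ref{mutual}) every anchor word is accepted.

Let $i\in J$. Every column of $R$ is a convex combination of the anchor columns, so row $i$ attains its maximum at some $j\in I$. Then $j\in\wh S_i$, while $\wh S_j\subseteq I$ does not contain $i$. So $i$ is rejected. The accepted lists are therefore the disjoint sets $I_1,\ldots,I_K$, with repetitions, and the output is $\I$.
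\end{proof}

\section{Proofs of Section \ref{sec_A}}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem \ref{thm_lb}]
Fix $i_k\in I_k$ and let $d_k=|I_k|+|J|-1$. Attach a bit $\sigma_{jk}\in\{0,1\}$ to each $k$ and each of the $d_k$ words $j\in(I_k\cup J)\setminus\{i_k\}$, and for these words set
\[
A^\sigma_{jk}={1+\theta_k\sigma_{jk}\over4d_k}.
\]
Give the remaining mass of column $k$, which is at least $1/2$, to the word $i_k$. Then $A^\sigma\in\mathcal A$.

Flipping one bit in column $k$ changes two entries by $\theta_k/(4d_k)$, and these entries are at least $1/(4d_k)$ and $1/2$. The Kullback--Leibler divergence (KL) between the two columns is at most their $\chi^2$ divergence, which is at most $(\theta_k/(4d_k))^2(4d_k+2)\le\theta_k^2/(2d_k)$. By additivity and joint convexity of KL, the divergence between the two laws of the data is at most
\[
N\sum_{i=1}^nW_{ki}\,{\theta_k^2\over2d_k}={nN\gamma_k\theta_k^2\over2Kd_k}\le{1\over2}.
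\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. Consequently, if $\sigma$ is uniform, any guess $\wh\sigma$ based on the data gets each given bit wrong with probability at least $1/4$. The weighted number of errors
\[
D=\sum_{j,k}{\theta_k\over4d_k}|\wh\sigma_{jk}-\sigma_{jk}|
\]
is at most $D_{\max}=\sum_k\theta_k/4$ and has mean at least $D_{\max}/4$. Hence $\PP\{D\ge D_{\max}/8\}\ge1/7$.

Given $\wh A$, choose $\wh\sigma$ to minimize $L_1(\wh A,A^{\wh\sigma})$. Columns of $A^\sigma$ and $A^{\wh\sigma}$ are at $\ell_1$ distance at most $1/2$ if they have the same label, and at least $1/2$ otherwise. So the identity permutation attains $L_1(A^{\wh\sigma},A^\sigma)$. Column permutations form a group of isometries, so $L_1$ obeys the triangle inequality, and
\[
D\le L_1(A^{\wh\sigma},A^\sigma)\le2L_1(\wh A,A^\sigma).
\]
This proves the first bound on average over $\sigma$, and hence for some $\sigma$. For the second, use the same argument with $L_{1,\infty}$, varying only the bits of a column with the largest $\theta_k$.
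\end{proof}

\subsection{Proofs of the upper bounds}
We work on $\E$. By Proposition \ref{prop_anchor}, we may label the groups so that $\wh I_k=I_k$. Then $A_L=\diag(a_{i_1},\ldots,a_{i_K})$. With $B=AA_L^{-1}$,
\begin{equation}\label{blocks}
\Theta_{LL}=A_LCA_L,\qquad\Theta_{JL}=B_J\Theta_{LL},\qquad\|B_J\|\le{\|A_J\|\over\ua}\le{\sqrt{\oa\rho}\over\ua},
\end{equation}
where the last step uses $\|A_J\|\le1\wedge\oa\rho$.

\begin{lemma}\label{lem_det}
On $\E$, for any $\lambda\ge0$ for which (\ref{program}) is feasible,
\[
\|\wh A_{\cdot k}-A_{\cdot k}\|_1\le12\,\Rem(I,k)+2a_{i_k}\|\wh\omega_k\|_1\Bigl(\|\Delta_{JL}\|+\|B_J\Delta_{LL}\|+\lambda\|B_J\|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x=a_{i_k}\wh B_{\cdot k}$. Since $\wh A_{\cdot k}=x/\|x\|_1$, we have $\|\wh A_{\cdot k}-x\|_1=|1-\|x\|_1|\le\|x-A_{\cdot k}\|_1$. Therefore
\[
\|\wh A_{\cdot k}-A_{\cdot k}\|_1\le2\|x-A_{\cdot k}\|_1=2a_{i_k}\|\wh B_{\cdot k}-B_{\cdot k}\|_1.
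\]
The rows in $I\setminus I_k$ contribute nothing. For $i\in I_k$, Proposition \ref{prop_noise} and (\ref{basic}) give
\[
a_{i_k}|\wh B_{ik}-B_{ik}|=a_i\Bigl|{u_i\over u_{i_k}}-1\Bigr|\le3a_i(s_i+s_{i_k})\le6a_i\sqrt{K\tau\over\ua\,\ug},
\]
and these bounds sum to $6\,\Rem(I,k)$. For the rows in $J$, taking positive parts cannot increase the error, and by (\ref{blocks}),
\[
\wh\Theta_{JL}\wh\omega_k-B_Je_k=(\Delta_{JL}-B_J\Delta_{LL})\wh\omega_k+B_J(\wh\Theta_{LL}\wh\omega_k-e_k).
\]
Take $\ell_1$ norms and use the constraint in (\ref{program}).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_main}}
Apply (\ref{sum}) with $\ell\in L$, for which $\pi_\ell\le\oa\,\og/K$. The choices $S=J$ and $S=L$, with $\|A_J\|\le1$ and $\|A_L\|\le\oa$, give
\begin{equation}\label{two_sums}
\|\Delta_{JL}\|\lesssim\oa\sqrt{\tau\og(|J|+\rho)\over K},\qquad\|\Delta_{LL}\|\le\lambda_*\lesssim\sqrt{\tau\og\,\oa^3}.
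\end{equation}
The vector $\omega_k=\Theta_{LL}^{-1}e_k=A_L^{-1}C^{-1}e_k/a_{i_k}$ is feasible in (\ref{program}), because $\wh\Theta_{LL}\omega_k-e_k=\Delta_{LL}\omega_k$. Hence $a_{i_k}\|\wh\omega_k\|_1\le\|C^{-1}\|/\ua$. Lemma \ref{lem_det}, (\ref{blocks}) and (\ref{two_sums}) now yield
\[
\|\wh A_{\cdot k}-A_{\cdot k}\|_1\lesssim\Rem(I,k)+{\|C^{-1}\|\over\ua}\left(\oa\sqrt{\tau\og(|J|+\rho)\over K}+{\oa^2\over\ua}\sqrt{\tau\og\rho}\right).
\]
The last term equals $\Rem(J,k)$. \qed

\subsubsection{Proof of Corollary \ref{cor_opt}}
Here constants may depend on those in (i) and (ii). The $\gamma_k$ average to one, so $\gamma_k\asymp1$. It is enough to show that
\begin{equation}\label{goal}
\|\wh A_{\cdot k}-A_{\cdot k}\|_1\lesssim\sqrt{K\tau(|I_k|+|J|)}\qquad\text{for all }k,
\end{equation}
since the bound on $L_1$ then follows by the Cauchy--Schwarz inequality. From $\sum_{i\in I_k}a_i\le1\wedge\oa|I_k|\le\sqrt{\oa|I_k|}$ we get $\Rem(I,k)\lesssim\sqrt{K\tau|I_k|}$.

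A square matrix $Q$ with nonnegative entries satisfies
\begin{equation}\label{dominant}
\|Qx\|_1\ge\sum_kg_k(Q)|x_k|,\qquad g_k(Q):=2Q_{kk}-\mathbf 1^TQe_k,
\end{equation}
by the triangle inequality. We have $\mathbf 1^TCe_k=\gamma_k/K$, so (ii) gives $g_k(C)\ge\gamma_k/(3K)$ and $\|C^{-1}\|\lesssim K$. If $n<n_0$, then $K<n_0$, and (\ref{goal}) follows from Theorem \ref{thm_main}. Assume from now on that $n\ge n_0$.

\emph{Composite words.} Generate the representatives by taking the first word of each group in an independent random ordering of the dictionary, and condition on that ordering. On $\E$, the set $L$ then coincides with a nonrandom set. For a nonzero $v\in[0,1]^K$, define
\[
b=\max_l{v_l\over a_{i_l}},\qquad f={1\over b}\sum_{l=1}^K{v_l\over a_{i_l}}\,e_{i_l}\in[0,1]^p.
\]
We treat $f$ as an additional word, with indicator $f^T\xi_{it}\in[0,1]$ and frequency $\Pi_{fi}=f^T\Pi_i=v^TW_{\cdot i}/b$, and define $\pi_f$, $m_f$ and $\Theta_{f\ell}$ accordingly. Then $m_f\le\oa$. One coordinate of $f$ equals one, so $f$ inherits Assumption \ref{ass_signal}. Apart from that assumption, the proofs of Lemma \ref{lem_mart} and (\ref{one_term}) need only that the indicators lie in $[0,1]$. They therefore give
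\begin{equation}\label{composite}
(f^T\Delta e_\ell)^2\lesssim\tau\oa\,(\Theta_{f\ell}+\pi_f\pi_\ell)\qquad\text{for all }\ell\in L,
\end{equation}
simultaneously for $v=\mathbf 1$ and for $v$ equal to each row of $A_J$. These $|J|+1$ additional words increase the failure probability by at most $M^{-1}+4(|J|+1)KM^{-3}\le3M^{-1}$, since $|J|+K\le p$. For $v=e_k$, the word $f$ is just $i_k$, and (\ref{composite}) holds on $\E$.

\emph{The size of $\wh\omega_k$.} Let $\wh C=A_L^{-1}\wh\Theta_{LL}A_L^{-1}$, which has nonnegative entries. Take $v\in\{\mathbf 1,e_k\}$ and $\ell=i_k$ in (\ref{composite}). Since $b\le1/\ua$ and $\Theta_{f\ell}+\pi_f\pi_\ell\le2\oa\pi_\ell$,
\[
|v^T(\wh C-C)e_k|={b\over a_\ell}|f^T\Delta e_\ell|\lesssim{\sqrt{\tau\pi_\ell}\over a_\ell}={s_\ell\gamma_k\over K}\lesssim{1\over K\sqrt n}.
\]
If $n_0$ is large enough, it follows that $g_k(\wh C)\ge\gamma_k/(6K)$ for all $k$. By (\ref{dominant}), $\wh C$ is invertible and $\|\wh C^{-1}\|\lesssim K$. The vector $\wh\Theta_{LL}^{-1}e_k$ is feasible in (\ref{program}) for every $\lambda\ge0$, so $a_{i_k}\|\wh\omega_k\|_1\lesssim K/\oa$.

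\emph{The remaining factor in Lemma \ref{lem_det}.} Let $v$ be row $j\in J$ of $A$. Then $\Pi_{fi}=\Pi_{ji}/b$ and $b\le a_j/\ua$. With $\ell=i_k$, (\ref{composite}) gives
\[
(B_J\Delta_{LL})_{jk}^2=b^2(f^T\Delta e_\ell)^2\lesssim\tau a_j(\Theta_{j\ell}+\pi_j\pi_\ell).
\]
As $\sum_j(\Theta_{j\ell}+\pi_j\pi_\ell)\le2\pi_\ell\lesssim\oa/K$, the Cauchy--Schwarz inequality yields $\|B_J\Delta_{LL}\|\lesssim\oa\sqrt{\tau\rho/K}$. By (\ref{blocks}), (\ref{two_sums}) and $\lambda\le\lambda_*/\sqrt K$, the same bound holds for $\lambda\|B_J\|$. Using (\ref{two_sums}) once more and $\rho\lesssim|J|$, we obtain
\[
\|\Delta_{JL}\|+\|B_J\Delta_{LL}\|+\lambda\|B_J\|\lesssim\oa\sqrt{\tau|J|/K}.
\]
Lemma \ref{lem_det} now gives (\ref{goal}). \qed

\end{document}
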